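# Safe Regions without Accurate Behavior Densities: Double Robustness and the Minimax Price of Policy Control in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy control methods for offline reinforcement learning (RL) fit a density to the behavior data and keep the learned policy where that density is large. Their existing guarantees need the fitted density to be accurate. We remove this requirement with an adversarial correction that turns any explicit density model into a penalty for fitted $Q$-iteration. Suppose the horizon is $H$ and all policies have occupancy density at most $U$. With $n$ samples per step and critic class $\mathcal F$, the regret against any policy of concentrability $C$ is

$$\tilde O\Big(H\sqrt{UC}\,\big(\sqrt{\log|\mathcal F|/n}+\varepsilon_{\rm in}+\varepsilon_{\rm out}\,\varepsilon_{\rm den}\big)\Big).$$

Here $\varepsilon_{\rm in}$ and $\varepsilon_{\rm out}$ are the approximation errors of $\mathcal F$ on and off the data, and $\varepsilon_{\rm den}$ is the error of the density model. The behavior distribution is arbitrary, and no algorithm improves the last two terms. We then characterize the methods that decide state by state. For every critic class and every set of possible occupancies, their minimax regret is given by one explicit modulus, up to the horizon and a logarithmic factor in the sample size. It follows that approximately bounded occupancy density is necessary and sufficient for such methods to work with every critic class.

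## 1 Introduction

Offline RL asks for a good policy from a fixed log of transitions. A critic fitted to the log is accurate on average over the data. The actor maximizes the critic, however, and so seeks out the places where it is wrong. There are two standard remedies. Pessimism evaluates a policy with the worst critic that is consistent with the log. Policy control fits a model of the behavior data and keeps the actor in a region that the model declares safe.

Zhang, Zhang, Wang and Jing (2023) proposed a direct form of policy control, called CPED. It trains an explicit density with a hybrid of likelihood and adversarial losses and uses a level set as the safe region. The aim is to admit points that were never observed but where the critic still generalizes. Their density bound assumes a well-specified generator with Sobolev smoothness above half the dimension. Their policy guarantee is asymptotic and does not account for the estimation of the critic.

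Three questions remain. Must the density be accurate? What does an explicit density provide that samples do not? For which problems does a useful safe region exist at all?

Our starting point is that policy control needs only two properties of a density $q$. Critic errors that are small on the data must be small under $q$, and $1/q$ must have a small mean on the data. Neither property forces $q$ to resemble the behavior distribution, and both can always be enforced. This leads to the following results.

- **No accuracy is needed.** For every behavior distribution, an adversarial correction produces a $q$ with both properties (Theorem 4.1).
- **The regret is doubly robust.** Penalizing by $1/q$ gives the rate $n^{-1/2}$ under single-policy coverage. The density error enters only through its product with the critic class's error off the data (Theorem 4.2).
- **The product is unavoidable.** A matching lower bound holds for all algorithms. When the critic class is unreliable off the data, no number of samples replaces an explicit density (Theorem 4.3).
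- **Policy control has a minimax characterization.** One modulus gives upper and lower bounds for every critic class and set of occupancies (Theorems 4.4 and 4.5). For the worst critic class, the inverse-density penalty is nearly optimal on every set of occupancies (Theorem 4.6).

## 2 Related Work

**Value Function Constraint.** Global pessimism competes with any covered policy (Xie et al., 2021; Uehara and Sun, 2022); see Jiang and Xie (2025) for a survey. It pays no factor $U$, but it optimizes jointly over policies and confidence sets, and its function class must be correct off the data. Pointwise pessimism subtracts a confidence width in each backup (Jin et al., 2021), and we use the telescoping argument of that work. For general classes, Di et al. (2024) analyze such widths under uniform coverage. Tran et al. (2026) observe that they are too conservative for sparse linear classes. Our penalties are pointwise but are not confidence widths: they dominate the error only on average along each policy.

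**Policy Control Method.** Many algorithms constrain the actor with a behavior model (Kumar et al., 2019; Wu et al., 2022). The closest theory is that of Liu et al. (2020), who threshold a state-action density and assume bounded occupancy densities, as we do. Their bound is additive in the total variation error of the density. Optimizing their threshold under single-policy concentrability gives $n^{-1/4}$ even with the exact density. Tumay et al. (2026) analyze a model-based density penalty. They assume that the log-density is uniformly accurate and that the model error is controlled by the true density penalty. To our knowledge, no earlier guarantee for these methods allows a general critic class together with an inaccurate density.

**Behavior Density Estimation.** The hybrid loss is due to Grover et al. (2018). We apply its two parts in sequence and do not analyze its joint minimizer. The potential in our correction is that of log-optimal portfolios and greedy mixture fitting (Bell and Cover, 1980; Li and Barron, 1999). Related objectives appear in Sugiyama et al. (2008) and Agarwal et al. (2014). That a simple model can imitate any distribution on a fixed class of tests is the theme of Trevisan et al. (2009).

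**Other Tools.** Products of errors are familiar from doubly robust evaluation (Dudík et al., 2011). Our modulus is a relative of the information ratio and the decoupling coefficient, which bound the regret of Thompson sampling (Russo and Van Roy, 2016; T. Zhang, 2022). The best constant $U$ is the coverability of Xie et al. (2023). Theorem 4.3 hides a random set of states, as do Foster et al. (2022) and Liu et al. (2026).

## 3 Density Controlled Offline RL Framework

### 3.1 Offline RL Problem Settings

For a measure $m$, write $m(f)=\int f\,dm$, and let $\|m\|$ be its total mass. A subscript $+$ denotes the positive part.

We consider a Markov decision process (MDP) with horizon $H$ and rewards in $[0,1/H]$. The state-action pairs at step $h$ form a measurable space $\mathcal X_h$. At each state, a policy picks an action distribution from a fixed admissible set, such as all distributions or all Gaussians of a given variance. We assume that the maximizers used below exist and are measurable. A policy $\pi$ has expected return $J(\pi)$ and occupancy $d_h^\pi$ on $\mathcal X_h$. The backup of a state function $V$ is $T_hV(x)=\mathbb E[r+V(s')\mid x]$.

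The datasets $\mathcal D_1,\dots,\mathcal D_H$ are independent. Each has $n$ independent tuples $(x,r,s')$ with $x\sim\mu_h$, where $\mu_h$ is arbitrary. For $C\ge1$, the uncovered mass of $\pi$ is

$$\xi_C(\pi)=\max_h\|(d_h^\pi-C\mu_h)_+\|.$$

We call $\pi$ *$C$-covered* if $\xi_C(\pi)=0$. If $d_h^\pi\ll\mu_h$ for all $h$, then $\xi_C(\pi)\to0$ as $C\to\infty$.

The critic class $\mathcal F$ is a finite set of $[0,1]$-valued functions. For $\delta\in(0,1)$, put

$$L=\log\frac{3H(|\mathcal F|^2+\log_2n)}{\delta},\qquad \varepsilon^2=\frac{2L}{n},$$

and assume $\varepsilon^2\le1/2$.

**Assumption 3.1 (Critic class).** For each $h$ and each $V$ that Algorithm 2 below can produce as $\hat V_{h+1}$, some $f\in\mathcal F$ satisfies

$$\mu_h\big((f-T_hV)^2\big)\le\varepsilon_{\rm in}^2,\qquad \sup_{\mathcal X_h}|f-T_hV|\le\varepsilon_{\rm out}.$$

We take $\varepsilon_{\rm in}\le\varepsilon_{\rm out}\le1$. The choice $\varepsilon_{\rm out}=1$ assumes nothing off the data.

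**Assumption 3.2 (Bounded occupancy).** There are known probability measures $\nu_h$ and numbers $U\ge1$, $\eta\ge0$ such that $\|(d_h^\pi-U\nu_h)_+\|\le\eta$ for all $h$ and $\pi$.

This assumption concerns only the dynamics. The data may miss most of $\nu_h$.

### 3.2 Adversarial Correction of an Explicit Density

Fix a step and drop the index $h$. Let $q_0$ be any probability density with respect to $\nu$, chosen independently of the data. It may be a flow fitted by maximum likelihood on a separate sample, or simply $q_0\equiv1$. Let $\varepsilon_{\rm den}$ bound its Hellinger error at every step:

$$\int\big(\sqrt{d\mu}-\sqrt{q_0\,d\nu}\big)^2\le\varepsilon_{\rm den}^2 .$$

The value $\varepsilon_{\rm den}=\sqrt2$ is always valid. With $\hat\mu$ the empirical measure, define $v(g)=2\hat\mu(g)+\varepsilon^2$.

> **Algorithm 1: Adversarial correction**
>
> **Input:** $\hat\mu$, $\nu$, $q_0$, and a finite class $\mathcal G$ of $[0,1]$-valued discriminators.
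>
> 1. Let $\tau$ be the least element of $\{\varepsilon^2,2\varepsilon^2,4\varepsilon^2,\dots\}$ with $v\big(\tau/(q_0+\tau)\big)\le16\tau$.
> 2. Set $u=0$. Throughout, define $q$ by $\dfrac1q=1+\dfrac1{q_0+\tau}+u$.
> 3. While some $g\in\mathcal G$ has $\nu(gq)>4v(g)$, update $u\leftarrow(1-\varepsilon^2)u+\varepsilon^2g/v(g)$.
> 4. Return $q$.

We use $\mathcal G=\{(f-f')^2:f,f'\in\mathcal F\}$. The discriminator thus looks for two critics that agree on the data and disagree under the model. The update lowers the density where they disagree. The output $q$ is explicit but unnormalized, and it does not depend on rewards. Integrals against the known $\nu$ are treated as exact.

### 3.3 Policy Optimization with the Corrected Density

> **Algorithm 2: Penalized fitted $Q$-iteration**
>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Let $\hat f_h$ minimize $\sum_{\mathcal D_h}\big(f(x)-r-\hat V_{h+1}(s')\big)^2$ over $\mathcal F$.
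> 2. Compute a penalty $p_h\ge0$ from $\mathcal D_h$ and $\hat f_h$.
> 3. Let $\hat Q_h$ be $\hat f_h-p_h$ clipped to $[0,1-(h-1)/H]$.
> 4. Let $\hat\pi_h(\cdot\mid s)$ be an admissible distribution maximizing the mean of $\hat Q_h(s,\cdot)$, and let $\hat V_h(s)$ be the maximum.

Let $q_h$ be the output of Algorithm 1 at step $h$. The *inverse-density penalty* is $p_h=\alpha/q_h$. The *hard penalty* $p_h=\mathbf 1\{q_h<\theta\}$ assigns value zero outside the safe region $\{q_h\ge\theta\}$.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 analyze the two algorithms. Sections 4.3 and 4.4 establish optimality. All proofs are in the appendix.

### 4.1 Guarantee for the Corrected Density

**Theorem 4.1.** *For any $\mu$, $\nu$, $q_0$ and $\mathcal G$, Algorithm 1 stops after at most $\varepsilon^{-2}\log(1+\varepsilon^{-2})$ updates. With probability at least $1-2(|\mathcal G|+\log_2n)e^{-L}$, its output satisfies:*

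*(a) $\mu(1/q)\le18$;*

*(b) $\nu(gq)\le16\mu(g)+8\varepsilon^2$ for every $g\in\mathcal G$;*

*(c) $\nu(kq)\le2\mu(k)+(5\varepsilon_{\rm den}^2+\varepsilon^2)\|k\|_\infty$ for every bounded measurable $k\ge0$.*

Part (a) says that the model is not too conservative. Part (b) comes from the adversarial step and controls errors inside the critic class. Part (c) is inherited from the initial model and controls all other errors.

### 4.2 A Doubly Robust Regret Bound

Define the total error $\Delta$ by

$$\Delta^2=\varepsilon^2+\varepsilon_{\rm in}^2+\varepsilon_{\rm out}^2\,\varepsilon_{\rm den}^2 .$$

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, run Algorithm 2 with $p_h=\alpha/q_h$ for some $\alpha>0$. With probability at least $1-\delta$, for all $\pi$ and all $C\ge1$,*

$$J(\pi)-J(\hat\pi)\le H\Big(\frac{261\,U\Delta^2}{\alpha}+18\,C\alpha+4\sqrt C\,\Delta+\eta+\xi_C(\pi)\Big).$$

*In particular, $\alpha=4\Delta\sqrt{U/C}$ gives, for every $C$-covered $\pi$,*

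$$J(\pi)-J(\hat\pi)\le H\big(142\sqrt{UC}\,\Delta+\eta\big).$$

*With the hard penalty and $\theta=(U\Delta^2/C^2)^{1/3}$, the corresponding bound is $H\big(55(UC\Delta^2)^{1/3}+\eta\big)$.*

*Remark 4.1.* Suppose $\eta=0$ and $\varepsilon_{\rm in}\le\varepsilon$, and take $\alpha=\varepsilon\sqrt{U/C}$. The regret is $O(H\sqrt{UCL/n})$ if either $\varepsilon_{\rm out}\le\varepsilon$ or $\varepsilon_{\rm den}\le\varepsilon$, and the algorithm need not know which holds. It is also enough that both are at most $\sqrt\varepsilon$.

*Remark 4.2.* If $\eta=0$ and $\alpha=\Delta\to0$, the learned policy asymptotically matches every policy with $d_h^\pi\ll\mu_h$. This is the in-support optimality sought by Zhang et al. (2023), and it holds without consistency of the density when $\varepsilon_{\rm out}\to0$.

With a class of models, the reference measure can be learned as well.

**Corollary 4.1.** *Let the spaces be finite. Let $\mathcal M$ be a finite class of MDPs with a common initial law that contains the true MDP. Suppose every member satisfies $\sum_x\max_\pi d_h^\pi(x)\le U$ for all $h$. Define $\varepsilon$ with $|\mathcal M|$ in place of $|\mathcal F|$, and fix $C$. Planning in the maximum likelihood model with a truncated inverse-density penalty gives, with probability at least $1-\delta$, regret at most $24H(\sqrt U+\sqrt H)\sqrt C\,\varepsilon$ against every $C$-covered policy.*

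### 4.3 Optimality of the Approximation Terms

**Theorem 4.3.** *Let $U\ge16$, $C\ge4$, $0<\varepsilon_{\rm in}\le\varepsilon_{\rm out}\le1/2$ and $\varepsilon_{\rm den}\ge0$. For every $n$ and every algorithm, there is a problem with $H=2$ such that:*

- *Assumptions 3.1 and 3.2 hold, the first for all $V$ with values in $[0,1-h/H]$ and the second with $\eta=0$;*
- *$|\mathcal F|\le(2+1/\varepsilon_{\rm in})^2$, and the supplied $q_0$ has error at most $\varepsilon_{\rm den}$;*
- *an optimal policy $\pi^*$ is $C$-covered, and*

$$\mathbb E\,[J(\pi^*)-J(\hat\pi)]\ge\frac1{27}\min\Big\{\varepsilon_{\rm out},\ \sqrt{UC}\,(\varepsilon_{\rm in}+\varepsilon_{\rm out}\varepsilon_{\rm den})\Big\}.$$

Thus the approximation terms of Theorem 4.2, including the factor $\sqrt{UC}$, are optimal until they reach $\varepsilon_{\rm out}$.

The theorem also separates densities from samplers. Take $U=16$, $C=4$, $\varepsilon_{\rm out}=1/2$ and $\varepsilon_{\rm den}=1$. An algorithm that learns about $\mu$ only by sampling has worst-case regret at least $1/54$, however large $n$ is and however small $\varepsilon_{\rm in}$ is. On the same problems, the exact density gives regret $O(\varepsilon+\varepsilon_{\rm in})$.

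### 4.4 The Minimax Price of Policy Control

We now drop Assumption 3.2 and ask when any penalty can work. Let $\mathcal X$ be finite, of any size. An *occupancy set* is a nonempty compact convex set $\mathcal O$ of sub-probability measures on $\mathcal X$ such that $0\le\rho'\le\rho\in\mathcal O$ implies $\rho'\in\mathcal O$. It describes where policies might go.

**Definition 4.1 (Decoupling modulus).** For $t\ge0$, let

$$\omega(t)=\max\Big\{\sum_i\lambda_i\,\rho_i(f_0-f_i)\ :\ \bar\rho\big((f_0-f_i)^2\big)\le t^2\text{ for all }i\Big\},\qquad\bar\rho=\sum_i\lambda_i\rho_i .$$

The maximum is over $f_0\in\mathcal F$, finite families of pairs $(f_i,\rho_i)\in\mathcal F\times\mathcal O$, and probability vectors $\lambda$. It is attained, since indices with the same $f_i$ can be merged.

The modulus is large when each error is large under its own occupancy and small under the mixture of all of them.

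**Theorem 4.4.** *Suppose Assumption 3.1 holds with $\varepsilon_{\rm out}\le\varepsilon$. Suppose known occupancy sets $\mathcal O_h$, with moduli $\omega_h$, contain every $d_h^\pi$. For each $C$, there is a rule for choosing the penalties in Algorithm 2 such that, with probability at least $1-\delta$, every $C$-covered $\pi$ satisfies*

$$J(\pi)-J(\hat\pi)\le2\sum_{h=1}^H\omega_h\big(13\sqrt C\,\varepsilon\big)+2H\varepsilon_{\rm out}.$$

The converse holds even when only one step has to be learned. A *two-step problem* for $(\mathcal F,\mathcal O)$ has the following form.

- The first step is known exactly. Each action has a reward in $[0,1]$ and a next-state law in $\mathcal O$. Missing mass ends the episode.
- A second state $x\in\mathcal X$ pays a Bernoulli reward with mean $f(x)$, for an unknown $f\in\mathcal F$.
- The learner sees $n$ independent pairs $(x,r)$ with $x$ drawn from a known sub-probability measure $\mu$. Missing mass gives a blank sample.

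Regret is measured against the best policy whose second-step occupancy is at most $C\mu$. Halving the rewards restores the normalization of Section 3.1.

**Definition 4.2 (Local method).** A method is *local* if its action distribution at an initial state does not depend on the first-step rewards at other initial states.

A local method may use all the data, the exact $\mu$, all transitions and any randomization. With an exact first backup, the definition covers every reward-independent safe region or penalty, every pointwise confidence width, and every state-wise regularizer toward a fixed behavior policy.

**Theorem 4.5.** *Let $\mathcal F$ be any finite class with values in $[1/4,1/2]$, let $\mathcal O$ be any occupancy set, and let $C\ge1$. Every local method has expected regret at least*

$$\tfrac1{100}\,\omega\big(\tfrac17\sqrt{C/n}\big)$$

*on some two-step problem for $(\mathcal F,\mathcal O)$.*

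With an exact first backup, the method of Theorem 4.4 is local, and its proof gives regret $2\omega(13\sqrt C\varepsilon)$ on these problems. The bounds therefore match, up to constants and the factor $L$ in the sample size. By contrast, maximizing the least-squares estimate of the return over all covered policies has regret at most $8\sqrt C\varepsilon$, by Lemma B.1. The ratio $\omega(t)/t$ thus measures the cost of deciding state by state.

Finally, define the *occupancy profile*

$$\Phi(t)=\inf_\sigma\Big\{t\sqrt{\|\sigma\|}+\max_{\rho\in\mathcal O}\|(\rho-\sigma)_+\|\Big\},$$

where $\sigma$ ranges over finite nonnegative measures. Suppose $\mathcal O$ contains all occupancies. With the best choice of $\sigma=U\nu$, Theorem 4.2 gives regret $O(H\Phi(t)+Ht)$ at $t=\sqrt C\Delta$. The second term is redundant for $t\le1$, because $\mathcal O$ contains a probability measure and so $\Phi(t)\ge t$.

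**Theorem 4.6.** *For every occupancy set $\mathcal O$, every $n$ and every $C\ge1$, there is a class $\mathcal F$ with $|\mathcal F|\le n+2$ such that every local method has expected regret at least $\Phi(\sqrt{C/n})/2000$ on some two-step problem for $(\mathcal F,\mathcal O)$.*

Note that $\Phi(ct)\le c\,\Phi(t)$ for $c\ge1$. Hence, on every occupancy set, the inverse-density penalty is minimax over these critic classes among local methods, up to the horizon and a factor $O(\sqrt L)$. In particular, any local guarantee that holds for all small critic classes forces Assumption 3.2 with comparable parameters.

## 5 Examples

**Unobserved but safe points.** Let $\mu=\nu$ be uniform on $N\gg n$ points. Let $\mathcal F$ consist of the constant $1$, which is the truth, and the functions $1-\mathbf 1_{\{x\}}$. The pointwise confidence width equals $1$ at every unobserved point, so it rules out almost the whole space. Algorithm 1 with $q_0\equiv1$ makes no update and returns a constant $q$, so it keeps the whole space.

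**Noisy control in any dimension.** Let the action set $\mathcal A$ be finite. Suppose $s_1\sim N(0,I)$ and $s'\sim N(m(s,a),I)$, where $m$ is any measurable function with $\|m\|_2\le R$. Take $\nu=N(0,I)\otimes{\rm Unif}(\mathcal A)$. Under $N(m,I)$, the log-density ratio to $N(0,I)$ has law $N(\|m\|_2^2/2,\|m\|_2^2)$. Assumption 3.2 therefore holds with

$$\eta=1/n,\qquad U=|\mathcal A|\exp\big(R^2/2+R\sqrt{2\log n}\big).$$

If $\varepsilon_{\rm out}\le\varepsilon$, the regret is $H\sqrt{|\mathcal A|CL}\;n^{-1/2+o(1)}$ for fixed $R$. The dimension enters only through the critic class, and the behavior distribution needs no smoothness.

**Deterministic actors.** Over a very large action space, deterministic policies make $U$ large. Theorem 4.4 still applies when the critic is simple in the action.

**Proposition 5.1.** *Suppose the state marginal of every $\rho\in\mathcal O$ is at most $U\nu$ for a probability measure $\nu$ on states. Suppose that for each state $s$, the functions $f(s,\cdot)$, $f\in\mathcal F$, span a space of dimension at most $d$. Then $\omega(t)\le\sqrt{Ud}\,t$.*

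This includes critics that are quadratic in the action, with coefficients computed from the state by a neural network.

## 6 Conclusion and Future Work

Policy control does not need an accurate behavior density. An adversarial correction handles the errors that the critic class can express. The accuracy of the density matters only for the remaining errors, and there it cannot be replaced by samples. The decoupling modulus determines when any state-wise method can succeed.

Several questions remain open. Our model-free results need a known reference measure or occupancy set. The search for a discriminator may be computationally hard, and Theorem 4.4 makes no claim of efficiency. The lower bounds do not settle the dependence on $H$ or $L$, or the best rate for hard thresholds. Theorem 4.3 uses independent tuples and does not cover complete trajectories.

# Appendix

## A Guarantee for the corrected density

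**Lemma A.1.** *For a fixed $[0,1]$-valued $g$, with probability at least $1-2e^{-L}$,*

$$\mu(g)\le v(g)\le4\mu(g)+2\varepsilon^2.\tag{A.1}$$

*Proof.* By convexity of the exponential, $\mu(e^{-g})\le e^{-\mu(g)/2}$ and $\mu(e^{g})\le e^{2\mu(g)}$. Markov's inequality gives $\mu(g)/2-L/n\le\hat\mu(g)\le2\mu(g)+L/n$, where each side fails with probability at most $e^{-L}$. ∎

**Proof of Theorem 4.1.** Write $k_\tau=\tau/(q_0+\tau)$. The grid in Step 1 has at most $\log_2n$ points in $(0,1]$. The largest of them exceeds $1/2$ and passes the test, because $v\le3$.

*Termination.* Let $b=1/q\ge1$. Consider an update with discriminator $g$, and put $y=\varepsilon^2g/(v(g)b)$. Since $v(g)\ge\varepsilon^2$, we have $0\le y\le1$. The update condition gives $\nu(y)>4\varepsilon^2$. The new function $b'$ satisfies

$$b'/b\ge1-\varepsilon^2+y\ge(1-\varepsilon^2)(1+y).$$

By concavity, $\log(1+y)\ge y\log2$ and $\log(1-\varepsilon^2)\ge-2\varepsilon^2\log2$. Thus $\nu(\log(b'/b))\ge2\varepsilon^2\log2>\varepsilon^2$. On the other hand, $u\le\varepsilon^{-2}$ at all times. So $b$ never exceeds $1+\varepsilon^{-2}$ times its initial value, which bounds the number of updates.

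Now assume (A.1) for every $g\in\mathcal G$ and for every $k_\tau$ with $\tau\le1$ in the grid. This event has the stated probability.

*Part (a).* The function $u$ is a combination of the functions $g/v(g)$ with nonnegative weights of sum at most one. Hence $\mu(u)\le1$. Also $\mu(1/(q_0+\tau))\le v(k_\tau)/\tau\le16$.

*Part (b).* At termination, $\nu(gq)\le4v(g)\le16\mu(g)+8\varepsilon^2$.

*Part (c).* For $a,a'\ge0$ we have $a\le2a'+2(\sqrt a-\sqrt{a'})^2$. Applying this to densities gives, for bounded $k\ge0$,

$$\nu(kq_0)\le2\mu(k)+2\varepsilon_{\rm den}^2\|k\|_\infty,\qquad \mu(k)\le2\nu(kq_0)+2\varepsilon_{\rm den}^2\|k\|_\infty.\tag{A.2}$$

For a grid point $\tau'\le1$, we have $\nu(k_{\tau'}q_0)\le\tau'$. By (A.1) and (A.2),

$$v(k_{\tau'})\le8\tau'+8\varepsilon_{\rm den}^2+2\varepsilon^2\le10\tau'+8\varepsilon_{\rm den}^2 .$$

So $\tau'$ can fail the test only if $\tau'<\frac43\varepsilon_{\rm den}^2$. Therefore $\tau\le\varepsilon^2+3\varepsilon_{\rm den}^2$. Part (c) follows from $q\le q_0+\tau$ and (A.2). ∎

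## B The doubly robust regret bound

Let $e_h=\hat f_h-T_h\hat V_{h+1}$. Let $f_h^\circ$ be the approximation to $T_h\hat V_{h+1}$ from Assumption 3.1. Both $\hat V_{h+1}$ and $f_h^\circ$ are independent of $\mathcal D_h$.

**Lemma B.1.** *With probability at least $1-(|\mathcal F|+1)e^{-L}$,*

$$\mu_h(e_h^2)\le3\varepsilon_{\rm in}^2+16\varepsilon^2,\qquad\mu_h\big((\hat f_h-f_h^\circ)^2\big)\le8\varepsilon_{\rm in}^2+32\varepsilon^2 .$$

*Proof.* Condition on the later datasets. Put $y=r+\hat V_{h+1}(s')\in[0,1]$, $f^*=T_h\hat V_{h+1}$, and $Z_f=(f(x)-y)^2-(f^*(x)-y)^2$. Let $m_f=\mu_h((f-f^*)^2)$. Then $|Z_f|\le1$, $\mathbb EZ_f=m_f$ and $\mathbb EZ_f^2\le4m_f$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{\pm Z_f/8}\le e^{\pm m_f/8+m_f/16}$. With the stated probability, the empirical means therefore satisfy

$$\hat Z_f\ge\tfrac12m_f-8L/n\ \text{ for all }f,\qquad \hat Z_{f_h^\circ}\le\tfrac32\varepsilon_{\rm in}^2+8L/n .$$

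The first claim follows from $\hat Z_{\hat f_h}\le\hat Z_{f_h^\circ}$. The second follows from $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma B.2.** *For any penalties and any policy $\pi$,*

$$J(\pi)-J(\hat\pi)\le\sum_h\Big[d_h^{\hat\pi}\big((e_h-p_h)_+\big)+d_h^\pi\big(\min\{1,\;p_h+(-e_h)_+\}\big)\Big].$$

*Proof.* Let $R_h=\hat Q_h-T_h\hat V_{h+1}$. The value $\hat V_h(s)$ is at least the mean of $\hat Q_h(s,\cdot)$ under $\pi$, with equality for $\hat\pi$. Summing along a trajectory gives

$$\mathbb E\hat V_1(s_1)\ge J(\pi)+\sum_hd_h^\pi(R_h),$$

again with equality for $\hat\pi$. Hence $J(\pi)-J(\hat\pi)\le\sum_h[d_h^{\hat\pi}(R_h)-d_h^\pi(R_h)]$. The function $T_h\hat V_{h+1}$ takes values in the clipping interval. So $|R_h|\le1$, and $R_h$ lies between $0$ and $e_h-p_h$. ∎

**Proof of Theorem 4.2.** By the choice of $L$, Theorem 4.1 and Lemma B.1 hold at all steps with probability at least $1-\delta$. Fix a step and drop its index.

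Write $e=(\hat f-f^\circ)+z$, where $\mu(z^2)\le\varepsilon_{\rm in}^2$ and $|z|\le\varepsilon_{\rm out}$. Apply part (b) of Theorem 4.1 to $(\hat f-f^\circ)^2$ and part (c) to $z^2$. This gives

$$\nu(qe^2)\le2\big(128\varepsilon_{\rm in}^2+520\varepsilon^2\big)+2\big(2\varepsilon_{\rm in}^2+5\varepsilon_{\rm out}^2\varepsilon_{\rm den}^2+\varepsilon^2\big)\le1042\,\Delta^2.\tag{B.1}$$

Let $\rho=\min(d^{\hat\pi},U\nu)$ and $m=\min(d^\pi,C\mu)$, which are sub-probability measures. Both integrands in Lemma B.2 lie in $[0,1]$. The step therefore contributes at most

$$\eta+\xi_C(\pi)+\rho((e-p)_+)+m(p)+m(|e|).$$

By Cauchy–Schwarz and Lemma B.1, $m(|e|)\le\sqrt{C\mu(e^2)}\le4\sqrt C\Delta$.

For $p=\alpha/q$, the inequality of arithmetic and geometric means gives $(e-p)_+\le qe^2/(4\alpha)$. By (B.1), $\rho((e-p)_+)\le261U\Delta^2/\alpha$. By part (a), $m(p)\le18C\alpha$. This proves the first bound, and substituting $\alpha$ gives the second.

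For the hard penalty, $(e-p)_+\le|e|\mathbf 1\{q\ge\theta\}$. Cauchy–Schwarz and (B.1) give $\rho((e-p)_+)\le\sqrt{1042U\Delta^2/\theta}$. Markov's inequality and part (a) give $m(p)\le18C\theta$. If $UC\Delta^2\le1$, the three terms sum to at most $55(UC\Delta^2)^{1/3}$. Otherwise the bound is trivial. ∎

**Proof of Corollary 4.1.** Let $\hat M$ maximize the likelihood of all the data, and mark its occupancies and returns with a hat. Let $z_h(x)$ be the total variation distance between the laws of $(r,s')$ given $x$ in $\hat M$ and in the true model.

For a fixed model, let $S$ be its squared Hellinger error, averaged over $\mu_h$ and summed over $h$. The square root of its likelihood ratio to the truth has mean at most $e^{-nS/2}$. Total variation is at most Hellinger distance. Markov's inequality and a union bound thus give $\sum_h\mu_h(z_h^2)\le\varepsilon^2$, except with probability $|\mathcal M|e^{-L}$.

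Take $\nu_h$ proportional to $\max_\pi\hat d_h^\pi$, so that $\hat d_h^\pi\le U\nu_h$. Run Algorithm 1 with $q_0\equiv1$, using as discriminators the squared total variation distances between pairs of models. The event (A.1) does not involve $\nu_h$, so parts (a) and (b) apply. With total failure probability at most $\delta$, we get $\mu_h(1/q_h)\le18$ and $\nu_h(q_hz_h^2)\le24\varepsilon^2$.

Let $p_h=\min\{1,\alpha/q_h\}$, and let $\hat\pi$ maximize $\hat J_p(\pi)=\hat J(\pi)-\sum_h\hat d_h^\pi(p_h)$. Couple the two models step by step. The total variation distance between their trajectory laws under $\pi$ is then at most both $\sum_h\hat d_h^\pi(z_h)$ and $\sum_hd_h^\pi(z_h)$. Since $(z_h-p_h)_+\le q_hz_h^2/(4\alpha)$,

$$J(\hat\pi)\ge\hat J_p(\hat\pi)-\sum_h\hat d_h^{\hat\pi}\big((z_h-p_h)_+\big)\ge\hat J_p(\hat\pi)-6HU\varepsilon^2/\alpha .$$

Penalized returns lie in an interval of length $H+1$. Hence every $C$-covered $\pi$ satisfies

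$$\hat J_p(\pi)\ge J(\pi)-18HC\alpha-(H+1)\sqrt{HC}\,\varepsilon .$$

Use $\hat J_p(\hat\pi)\ge\hat J_p(\pi)$ and take $\alpha=\varepsilon\sqrt{U/C}$. ∎

## C The lower bound for all algorithms

**Proof of Theorem 4.3.** Fix $\kappa\in(0,1]$ and $\gamma\in(0,1/2]$, to be chosen below, and let $N$ be large.

*The MDP.* There is one initial state, and there are two actions at each step. The second states are $o$ and $1,\dots,N$. Draw a uniform bit $j$ and a uniform subset $B\subset[N]$ of size $\lceil4\kappa N/U\rceil$. For large $N$, the ratio $\beta=|B|/N$ satisfies $4\kappa/U\le\beta\le5\kappa/U<1/2$.

Both initial actions pay zero and lead to $o$ with probability $1-\kappa$. Otherwise, action $j$ leads to a uniform element of $[N]\setminus B$, and the other action leads to a uniform element of $B$. The second reward is $1/2-\gamma$ on $B$ and $1/2$ elsewhere. The wrong initial action therefore costs $\kappa\gamma$.

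*The assumptions.* All reference, data and model distributions are uniform over actions. Let $\nu_2$ give mass $1/2$ to $o$ and $1/(2N)$ to each other state. Any policy visits a given state of $[N]$ with probability at most $\max\{\kappa/(\beta N),2/N\}\le U/(4N)$. So Assumption 3.2 holds with $\eta=0$.

Let $w=2\kappa/C\le1/2$. The supplied model $q_0\nu_2$ gives mass $w/N$ to each state of $[N]$ and $1-w$ to $o$. The critics equal $1/2$ at the second step. At the two initial pairs, they take arbitrary values in a grid of $[0,1]$ of mesh $\varepsilon_{\rm in}$. This verifies Assumption 3.1 at the first step. For the second step we use one of two choices.

1. Let $\mu_2=q_0\nu_2$, $\kappa=1$ and $\gamma=\min\{\varepsilon_{\rm out},\varepsilon_{\rm in}\sqrt{UC/10}\}$. The model is exact, and the squared critic error under $\mu_2$ is $\gamma^2\beta w\le\varepsilon_{\rm in}^2$.
2. If $\varepsilon_{\rm den}>0$, obtain $\mu_2$ from $q_0\nu_2$ by moving the mass of $B$ to $o$. Let $\gamma=\varepsilon_{\rm out}$ and $\kappa=\min\{1,\varepsilon_{\rm den}\sqrt{UC/20}\}$. The critic is exact on the data, and the squared Hellinger error is at most $2\beta w\le\varepsilon_{\rm den}^2$.

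In both cases, playing $j$ and then a uniform action is optimal and $C$-covered.

*Indistinguishability.* Erase the labels of all elements of $[N]$ in the data. What remains has a law that does not depend on $j$. Condition on it and on which draws came from $B$. Some label repeats with probability at most $2n^2/|B|$. If none repeats, the labels form a uniform sequence of distinct elements, because $B$ is uniform.

So for both values of $j$, the law of the data is within $2n^2/|B|$ of one common law. For large $N$, the algorithm takes the wrong action with probability at least $1/3$. Some $(B,j)$ then has expected regret at least $\kappa\gamma/3$. For the better of the two choices,

$$\kappa\gamma\ge\min\Big\{\varepsilon_{\rm out},\ \tfrac12\sqrt{UC/20}\,(\varepsilon_{\rm in}+\varepsilon_{\rm out}\varepsilon_{\rm den})\Big\}.$$

Since $6\sqrt{20}<27$, the theorem follows. ∎

## D The minimax price of policy control

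### D.1 Upper bound

**Lemma D.1.** *Let $f_0\in\mathcal F$, and let $E$ be a nonempty subset of $\{f_0-f:f\in\mathcal F\}$. Let $\mathcal C$ be the set of sub-probability measures $m$ with $m(e^2)\le t^2$ for all $e\in E$. Then some $p:\mathcal X\to[0,1]$ satisfies*

$$\max_{e\in E,\ \rho\in\mathcal O}\rho\big((e-p)_+\big)+\max_{m\in\mathcal C}m(p)\le\omega(t).$$

*Proof.* Let $\Sigma$ be the set of families $(\sigma_e)_{e\in E}=(\lambda_e\rho_e)_{e\in E}$, where $\lambda$ is a probability vector and $\rho_e\in\mathcal O$. This set is compact and convex. Write $\bar\sigma=\sum_e\sigma_e$.

Since $\mathcal O$ is closed under restriction, the first maximum equals $\max_{\sigma\in\Sigma}\sum_e\sigma_e(e-p)$. By the minimax theorem, the least value of the left side over $p\in[0,1]^{\mathcal X}$ is

$$\max_{\sigma,m}\min_p\Big[\sum_e\sigma_e(e)+(m-\bar\sigma)(p)\Big]=\max_{\sigma,m}\Big[\sum_e\sigma_e(e)-\|(\bar\sigma-m)_+\|\Big].$$

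Given $(\sigma,m)$, multiply each $\sigma_e$ by $\min\{1,m/\bar\sigma\}$ on the support of $\bar\sigma$, and call the result $\sigma'\in\Sigma$. This removes total mass $\|(\bar\sigma-m)_+\|$. Since $e\le1$, the last bracket is at most $\sum_e\sigma'_e(e)$. Also $\bar\sigma'\le m$, so $\bar\sigma'(e^2)\le t^2$ for all $e\in E$. By Definition 4.1, $\sum_e\sigma'_e(e)\le\omega(t)$. ∎

**Proof of Theorem 4.4.** Put $t=13\sqrt C\varepsilon$. At step $h$, choose $p_h$ by Lemma D.1 with

$$E=\big\{\hat f_h-f:\ f\in\mathcal F,\ v\big((\hat f_h-f)^2\big)\le162\,\varepsilon^2\big\}.$$

With probability at least $1-\delta$, Lemma B.1 and (A.1) for all $g\in\mathcal G$ hold at every step. Then $e^\circ=\hat f_h-f_h^\circ$ has $\mu_h((e^\circ)^2)\le40\varepsilon^2$, so $e^\circ\in E$. Every $e\in E$ has $\mu_h(e^2)\le162\varepsilon^2$. Hence $d_h^\pi\in\mathcal C$ for every $C$-covered $\pi$.

Since $|e_h-e^\circ|\le\varepsilon_{\rm out}$, step $h$ contributes at most

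$$d_h^{\hat\pi}\big((e^\circ-p_h)_+\big)+d_h^\pi(p_h)+d_h^\pi\big((-e^\circ)_+\big)+2\varepsilon_{\rm out}$$

to Lemma B.2. The first two terms sum to at most $\omega_h(t)$. The third is also at most $\omega_h(t)$. To see this, use Definition 4.1 with $f_0=f_h^\circ$, the single function $f_1=\hat f_h$, and $\rho_1$ the restriction of $d_h^\pi$ to $\{e^\circ<0\}$. ∎

### D.2 Lower bound

**Proof of Theorem 4.5.** Put $t=\frac17\sqrt{C/n}$ and $\Gamma=\omega(t)/2\le1/8$. We may assume $\Gamma>0$. Take a maximizer in Definition 4.1, and write $e_i=f_0-f_i$ and $a_i=\rho_i(e_i)$.

*Equalizing the gaps.* Discard the indices with $a_i<\Gamma$. The remaining ones have $S=\sum_i\lambda_ia_i\ge\Gamma$. Replace $\lambda_i$ by $\lambda_ia_i/S$ and $\rho_i$ by $(\Gamma/a_i)\rho_i$. This can only decrease $\bar\rho$. So now

$$\rho_i(e_i)=\Gamma\quad\text{and}\quad\bar\rho(e_i^2)\le t^2\qquad\text{for all }i.$$

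Set $\mu=\bar\rho/C$. Let $P_i$ and $P_0$ be the laws of the data under $f_i$ and $f_0$. For Bernoulli means in $[1/4,1/2]$, the Kullback–Leibler divergence is at most $16/3$ times the squared difference. Pinsker's inequality gives

$${\rm TV}(P_i,P_0)\le\sqrt{8nt^2/(3C)}\le1/4.\tag{D.1}$$

*Case 1: $\bar\rho((e_i)_+)>\Gamma/8$ for some $i$.* Let $\rho$ be the restriction of $\bar\rho$ to $\{e_i>0\}$. Use one initial state and two actions. The first pays zero and has next-state law $\rho$. The second ends the episode and pays $(\rho(f_0)+\rho(f_i))/2$. Both are covered.

The first action is better by $\rho(e_i)/2>\Gamma/16$ under $f_0$ and worse by the same amount under $f_i$. By (D.1), any method errs with probability at least $3/8$ under one of the two. Its regret there is at least $3\Gamma/128>\omega(t)/100$.

*Case 2: $\bar\rho((e_i)_+)\le\Gamma/8$ for all $i$.* Let the initial state $s$ be uniform on $[0,1)$. The actions are the indices, and action $k$ has next-state law $\rho_k$. Partition $[0,1)$ into intervals of lengths $\lambda_k$.

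Draw $i\sim\lambda$ and an independent uniform shift $\zeta$. Let $j(s)$ be the index of the interval containing $s+\zeta$ modulo one. The second-step mean is $f_i$, and the first-step reward is

$$r(s,k)=\big(1-\rho_k(f_0)\big)\,\mathbf 1\big\{k\in\{i,j(s)\}\big\}.$$

The policy $s\mapsto j(s)$ has occupancy $\bar\rho=C\mu$, so it is covered. It earns $1-\rho_{j(s)}(e_i)$ at $s$. Action $i$ earns $1-\Gamma$. Actions outside $\{i,j(s)\}$ earn at most $1/2<1-\Gamma$.

Let $A$ be the event that $j(s)=i$ or that the method does not play $j(s)$. On $A$, the method earns at most $1-\Gamma$. Off $A$, it earns the same as the covered policy. Its average regret is therefore at least

$$\Gamma\,\mathbb P(A)-\mathbb E\,\bar\rho((e_i)_+)\ge\Gamma\big(\mathbb P(A)-1/8\big).$$

Given $s$, the indices $i$ and $j(s)$ are independent with law $\lambda$. The rewards $r(s,\cdot)$ reveal only their unordered pair. Apart from the data, nothing else available to a local method depends on $(i,\zeta)$.

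Suppose the data were drawn from $P_0$. The two orderings of the pair would then be equally likely given the method's input, so $\mathbb P(A)\ge1/2$. By (D.1), $\mathbb P(A)\ge1/4$ with the actual data. Hence some $(i,\zeta)$ gives regret at least $\Gamma/8=\omega(t)/16$. ∎

### D.3 Necessity of bounded occupancy

**Proof of Theorem 4.6.** Put $t=\sqrt{C/n}$ and $\phi=\Phi(t)\le1$. We may assume $\phi>0$. Let $W=\phi^2/(4t^2)$. By the definition of $\Phi$, whenever $\|\sigma\|\le W$, some $\rho\in\mathcal O$ has $\|(\rho-\sigma)_+\|\ge\phi/2$.

Start from $\sigma_0=0$. Choose such a $\rho_k$ for $\sigma_{k-1}$, and set $\sigma_k=\max(\sigma_{k-1},\rho_k)$ pointwise. Stop at the first $K$ with $\|\sigma_K\|>W$. Each step adds mass at least $\phi/2$, so

$$\|\sigma_K\|\ge K\phi/2,\qquad K\le1+2W/\phi\le1+n/2 .$$

Partition $\mathcal X$ into sets $A_k$ on which $\rho_k=\sigma_K$, and put $m_k=\rho_k(A_k)$. Discard the indices with $m_k<\phi/4$. They carry at most half of $\|\sigma_K\|$, so the others have total mass $M>W/2$. For these indices, define

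$$f_0=\tfrac12,\qquad f_k=\tfrac12-\frac{\phi}{20\,m_k}\mathbf 1_{A_k},\qquad\rho_k'=\rho_k|_{A_k},\qquad\lambda_k=\frac{m_k}{M}.$$

These functions take values in $[1/4,1/2]$ and form the class $\mathcal F$. With $\bar\rho=\sum_k\lambda_k\rho'_k$, we have

$$\rho'_k(f_0-f_k)=\frac{\phi}{20},\qquad\bar\rho\big((f_0-f_k)^2\big)=\frac{\phi^2}{400M}\le\frac{t^2}{50}.$$

Thus $\omega(t/7)\ge\phi/20$, and Theorem 4.5 completes the proof. ∎

## E Critics that are simple in the action

**Proof of Proposition 5.1.** Take a family that is feasible in Definition 4.1, and write $e_i=f_0-f_i$. All sums below are over states with $\bar\rho(s)>0$, where $\rho(s)$ denotes a state marginal.

For each $s$, choose an orthonormal basis of the span of the functions $f(s,\cdot)$ in $L_2(\bar\rho(\cdot\mid s))$. Let $k(s,a)^2$ be the sum of the squares of the basis functions. Its mean under $\bar\rho(\cdot\mid s)$ is at most $d$. Let $N_i(s)$ be the norm of $e_i(s,\cdot)$ in this space. Then $|e_i(s,a)|\le N_i(s)k(s,a)$ on the support of $\bar\rho$. By Cauchy–Schwarz,

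$$\sum_i\lambda_i\rho_i(e_i)\le\Big(\sum_{i,s}\lambda_i\,\rho_i(s)\frac{\bar\rho(s)}{\nu(s)}N_i(s)^2\Big)^{1/2}\Big(\sum_{s,a}\bar\rho(s,a)\frac{\nu(s)}{\bar\rho(s)}k(s,a)^2\Big)^{1/2}.$$

The first sum is at most $U\sum_i\lambda_i\bar\rho(e_i^2)\le Ut^2$, and the second is at most $d$. ∎
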